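\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\title[Persistent homology of spherical mixtures]{Optimal Estimation of the Persistent Homology of Spherical Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\Crit}{Crit}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\begin{abstract}
Suppose that $n$ points are drawn from an unknown density on the sphere $S^d$. Bubenik and Kim estimated its Betti barcodes at the rate $n^{-1/2}$ when it is a single von Mises--Fisher density. We allow an arbitrary mixture of such densities with bounded concentration, and determine the order of the minimax risk in the barcode metric in every degree. In degrees below $d$ it is $n^{-1/2}(\log n/\log\log n)^{3d/2}$. One estimator attains this rate and, without knowing the number of components, retains the rate $n^{-1/2}$ on finite mixtures.
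\end{abstract}

\maketitle

\section{Introduction}

The modes of a probability density, and the loops and voids of its level sets, are recorded by its persistent homology. P. Bubenik and P. Kim \cite{BK} asked how well the resulting \emph{Betti barcodes} can be recovered from a sample. They used two filtrations, the \emph{Morse filtration} by sublevel sets and the \emph{\v{C}ech filtration} by superlevel sets. They measured the loss by the \emph{barcode metric} $\cD$ of \cite{CZCG}, which adds up the errors in all of the bars. Their main theorem asserts that for a von Mises--Fisher density with concentration $\kappa$, maximum likelihood has expected loss at most $C(\kappa)n^{-1/2}$. Such a density has two bars, and both are explicit functions of $\kappa$.

Later work removed the parametric assumption, but mostly used the bottleneck distance, which sees only the largest error. Bubenik, G. Carlsson, Kim and Z.-M. Luo \cite{BCKL} obtained bottleneck rates for H\"older regression functions, and H. Henneuse \cite{Hen} proved minimax rates for piecewise H\"older signals. See \cite{Fasy,BMT} for densities, \cite{CGLM} for supports, and \cite{DL} for the different problem of averaging a sample of diagrams. Upper bounds in $\cD$ can be derived from Wasserstein stability theorems \cite{CEHM,Perez,ST} and from bounds on the number of bars \cite{BPPPSS}. We know of no published result that gives the minimax rate in $\cD$ for an infinite-dimensional class of densities.

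In this paper we find that rate for the convex hull of the model of Bubenik and Kim. Let $\cV(K)$ be the class of all mixtures, finite or not, of von Mises--Fisher densities on $S^d$ with concentrations in $[0,K]$. Let $\cV_m(K)$ consist of those with at most $m$ components. The model of \cite{BK} is the case $m=1$, with $d=p-1$. We impose no separation on the components, no lower bound on their weights, and no Morse condition.

\begin{thm}\label{thm:main}
Fix $d\ge1$, $K>0$ and $0\le i\le d$. Let $\beta^*_i(f)$ be the Betti--$i$ barcode of $f$ for either the Morse or the \v{C}ech filtration. Put $L=\log n/\log\log n$ and
\begin{equation}\label{eq:rate}
r_{n,i}=\begin{cases}
L^{3d/2}\,n^{-1/2}&\text{if } i<d,\\
(L^{d}\log L)^{1/2}\,n^{-1/2}&\text{if } i=d.
\end{cases}
\end{equation}
There are positive constants $c,C,n_0$ and $C_1,C_2,\ldots$, depending on $d$ and $K$, such that the following hold for $n\ge n_0$.
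\begin{enumerate}
\item[(a)] Every estimator $\hat\beta$ satisfies
\[
\sup_{f\in\cV(K)}E_f\,\cD(\hat\beta,\beta^*_i(f))\ge c\,r_{n,i}.
\]
\item[(b)] There is a single estimator $\hat\beta$ such that
\begin{align*}
\sup_{f\in\cV(K)}E_f\,\cD(\hat\beta,\beta^*_i(f))&\le C\,r_{n,i},\\
\sup_{f\in\cV_m(K)}E_f\,\cD(\hat\beta,\beta^*_i(f))&\le C_m\,n^{-1/2}\quad\text{for every }m\ge1.
\end{align*}
\end{enumerate}
The same holds for mixtures of Watson densities and for mixtures of Bingham densities.
\end{thm}

We deduce this from results for a scale of smoothness classes, Theorems~\ref{thm:minimax} and~\ref{thm:adapt}. For uniformly analytic densities, for example, the rate is \eqref{eq:rate} with $L=\log n$. We also show that maximum likelihood has the rate $n^{-1/2}$ uniformly in every compact analytic family of positive densities. This implies the Morse case of the theorem of Bubenik and Kim. Their \v{C}ech case needs a correction: unless the estimate of $\kappa$ is truncated, the expected loss is infinite (Proposition~\ref{prop:BK}).

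The main new tool is a stability theorem in the mean. If $h$ is a fixed polynomial and $g$ is a random polynomial, both of degree at most $k$, then the expected distance between the barcodes of $h$ and $h+g$ is at most
\[
Ck^d\,\sup_x\big(E|g(x)|^{d+2}\big)^{1/(d+2)}.
\]
The supremum is outside the expectation, although the critical points of $h+g$ depend on $g$. Bottleneck stability and B\'ezout's theorem give only $Ck^dE\|g\|_\infty$, which misses the rate in Theorem~\ref{thm:main} by a factor $(\log\log n)^{1/2}$.

The paper is organized as follows. Section~\ref{sec:background} fixes the statistical and topological notation. In Section~\ref{sec:ph} we count bars and follow them along a path of polynomials. Section~\ref{sec:expected} proves the stability theorem in the mean. In Section~\ref{sec:example} we calculate the barcodes of the polynomials that are used for the lower bound. Section~\ref{sec:estimation} contains the statistical results.

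\section{Background and notation}\label{sec:background}

The letters $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise they depend only on $d$, except in Section~\ref{sec:estimation}, where they may also depend on the class of densities. We write $a\asymp b$ if $ca\le b\le Ca$.

\subsection{Statistics}

Let $\M$ be a compact real-analytic submanifold, without boundary, of a Euclidean space. Densities and the norms $\|\cdot\|_q$ refer to its normalized Riemannian measure $\nu$. A sample $X_1,\ldots,X_n$ is drawn independently from a density $f$. We write $P=f\,d\nu$, and $P_n$ for the empirical measure. An \emph{estimator} is a measurable function of the sample whose values are finite barcodes.

On $\M=S^d$, the von Mises--Fisher, Watson and Bingham densities are proportional to
\[
\exp(\kappa x^t\mu),\qquad \exp(\kappa(x^t\mu)^2),\qquad \exp(x^tAx),
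\]
where $\mu\in S^d$, $\kappa\ge0$ and $A$ is symmetric. A \emph{mixture} is the average of the densities of one of these families with respect to a probability measure on the parameters. In a mixture we always require $\kappa\le K$, or $\|A\|_{\rm op}\le K$.

\begin{defn}
An \emph{analytic family} is a set of functions $\{f_\theta:\theta\in\Theta\}$, where $\Theta$ is a compact subset of a Euclidean space and $(\theta,x)\mapsto f_\theta(x)$ is real-analytic on $U\times\M$ for some open $U\supset\Theta$.
\end{defn}

The map $\theta\mapsto f_\theta$ need not be injective. For each $m$, the mixtures with at most $m$ components form an analytic family.

We use Talagrand's inequality in the following form, which follows from \cite[Theorem 12.5]{BLM}. Let $S=\sup_{\phi}|(P_n-P)\phi|$, where $\phi$ ranges over a countable class with $|\phi|\le u$ and $\Var\phi(X_1)\le v$. Then for $t>0$,
\begin{equation}\label{eq:tal}
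\Pr\big(S>2ES+C\sqrt{vt/n}+Cut/n\big)\le e^{-t}.
\end{equation}

\subsection{Topology}

Homology has coefficients in a fixed field. For a real-analytic function $f$ on $\M$, let $\beta_i(f)$ be the barcode of $r\mapsto H_i(\{f\le r\})$. Bars of length zero are ignored. Let $\#f$ be the number of bars in all degrees together, which is finite by Lemma~\ref{lem:finite}. If $f$ is a Morse function, the finite endpoints of its bars are its critical values, counted once for each critical point.

The Morse and \v{C}ech barcodes of a positive density are
\[
\beta_i^M(f)=\beta_i(f),\qquad \beta_i^{\check C}(f)=\beta_i(1/f).
\]
The second is the barcode of the sets $\{f\ge1/r\}$. For $i\ge1$ it agrees with the definition in \cite[Section 3.3]{BK}. In degree zero the complex of \cite{BK} has, in addition, a class for each point outside the superlevel set. We discard these classes, and do not consider the Betti--$0$ function that \cite{BK} forms from them.

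\begin{defn}
The cost of a partial matching between two barcodes is the sum of the measures of the symmetric differences of the matched bars, plus the sum of the lengths of the unmatched bars. The \emph{barcode metric} $\cD$ is the least cost. For functions we put
\[
D(f,g)=\sum_i\cD(\beta_i(f),\beta_i(g)).
\]
\end{defn}

The stability theorem \cite{CEH} gives, in each degree, a matching that moves endpoints by at most $\|f-g\|_\infty$ and leaves unmatched only bars of length at most $2\|f-g\|_\infty$. Hence
\begin{equation}\label{eq:crude}
D(f,g)\le2(\#f+\#g)\,\|f-g\|_\infty .
\end{equation}
Let $b_\beta(r)$ be the number of bars of $\beta$ that contain $r$. The triangle inequality in $L^1(\R)$ gives
\begin{equation}\label{eq:betti}
\int_\R|b_\beta(r)-b_{\beta'}(r)|\,dr\le\cD(\beta,\beta').
\end{equation}

\begin{rem}\label{rem:cech}
Applying a nondecreasing $\Lambda$-Lipschitz map to all finite endpoints multiplies $\cD$ by at most $\Lambda$. Suppose $1/B\le f\le B$. The maps $t\mapsto1/\max(-t,1/B)$ and $r\mapsto-1/\max(r,1/B)$ are nondecreasing and $B^2$-Lipschitz, and they carry $\beta_i(-f)$ and $\beta_i^{\check C}(f)$ to each other. So estimating $\beta_i^{\check C}(f)$ is equivalent, up to a factor $B^2$, to estimating $\beta_i(-f)$.
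\end{rem}

\subsection{Polynomials on the sphere}

A reference for this subsection is \cite{DX}. Let $\cP_k$ be the space of restrictions to $S^d$ of polynomials of degree at most $k$. Its dimension is $N_k\asymp k^d$, and $\Pi_k$ denotes the orthogonal projection onto it. If $V\subset\cP_k$ is a rotation invariant subspace with orthonormal basis $Y_1,\ldots,Y_N$, its kernel $Z_V(x,y)=\sum_lY_l(x)Y_l(y)$ satisfies
\begin{equation}\label{eq:kernel}
|Z_V(x,y)|\le Z_V(x,x)=N,\qquad \|g\|_\infty\le\sqrt N\,\|g\|_2\quad(g\in V).
\end{equation}
For a smooth function $g$, with Riemannian Hessian $\nabla^2g$, put
\[
J_kg=|g|+k^{-1}|\nabla g|+k^{-2}|\nabla^2g|.
\]
On a great circle, $g\in\cP_k$ is a trigonometric polynomial of degree at most $k$, so Bernstein's inequality $\|g'\|_q\le k\|g\|_q$ holds there. Averaging over great circles gives
\begin{equation}\label{eq:bern}
\|J_kg\|_q\le C\|g\|_q\qquad(g\in\cP_k,\ 1\le q\le\infty).
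\end{equation}

\section{Persistent homology of analytic functions}\label{sec:ph}

\subsection{The number of bars}

We use two facts about sets definable in the o-minimal structure $\R_{\rm an}$ \cite{vdDM}. The members of a definable family have a bounded number of connected components. Also, by Hardt's theorem, a continuous definable map is a trivial bundle over each piece of some finite definable partition of its target.

\begin{lemma}\label{lem:finite}
In an analytic family, $\sup_\theta\#f_\theta<\infty$.
\end{lemma}

\begin{proof}
Enlarge $\Theta$ to a finite union of closed boxes in $U$, so that the family is definable. Apply Hardt's theorem to $(\theta,x)\mapsto(\theta,f_\theta(x))$. For each $\theta$, it divides $\R$ into a bounded number of points and open intervals over which $f_\theta$ is a trivial bundle. If $r<r'$ lie in one such interval, then $\{f_\theta\le r\}$ is a deformation retract of $\{f_\theta\le r'\}$. So there is a set of boundedly many levels that meets every bar of $f_\theta$.

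By Hardt's theorem for the projection of $\{(\theta,r,x):f_\theta(x)\le r\}$ to $(\theta,r)$, the sublevel sets have finitely many homeomorphism types. They are compact and triangulable, so their Betti numbers are bounded.
\end{proof}

\begin{lemma}\label{lem:bezout}
Let $h\in\cP_k$, $k\ge1$. Then $\#h\le(2k+1)^d$. If $h$ is Morse, it has at most $(2k+1)^d$ critical points.
\end{lemma}

\begin{proof}
Let $h$ be Morse, and project stereographically from a regular point. Then $h=Q(y)/(1+|y|^2)^k$ with $\deg Q\le2k$. The critical points are nondegenerate solutions of the $d$ equations $(1+|y|^2)\partial_jQ=2ky_jQ$, and B\'ezout's theorem bounds their number. A general $h$ becomes Morse after adding an arbitrarily small generic linear function. By stability, a small enough perturbation does not decrease $\#h$.
\end{proof}

\subsection{Barcodes along a segment}

The next lemma is a smooth version of the vineyard argument of \cite{CEM,ST}; see also \cite{LOT}.

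\begin{lemma}\label{lem:vine}
Let $h,g\in\cP_k$, and suppose that $h_t=h+tg$ is Morse for almost every $t\in[0,1]$. Then
\[
D(h,h+g)\le\int_0^1\sum_{z\in\Crit(h_t)}|g(z)|\,dt .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:crude} and Lemma~\ref{lem:bezout}, $t\mapsto D(h,h_t)$ is Lipschitz. So it suffices to bound its derivative at those $t$ for which $h_t$ is Morse.

Let $h_t$ have critical points $z_1,\ldots,z_M$, with values $v_1,\ldots,v_M$. For small $s$, the function $h_{t+s}$ is Morse with $M$ critical points, whose values are $v_j(s)=v_j+sg(z_j)+O(s^2)$. For small $s$ the stability matching matches every bar of $h_t$. Both functions have $M$ finite endpoints, so it also matches every bar of $h_{t+s}$. The endpoint $v_j(s)$ is matched to a critical value of $h_t$ within $O(s)$ of $v_j$, and for small $s$ this value equals $v_j$. Thus $D(h_t,h_{t+s})\le|s|\sum_j|g(z_j)|+O(s^2)$.
\end{proof}

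\section{Expected distances between barcodes}\label{sec:expected}

In this section $k\ge2$. Our goal is the following result.

\begin{thm}\label{thm:mean}
Let $h\in\cP_k$, and let $g$ be any random element of $\cP_k$. Then
\[
E\,D(h,h+g)\le Ck^d\sup_{x\in S^d}\big(E|g(x)|^{d+2}\big)^{1/(d+2)} .
\]
\end{thm}

We will add an auxiliary Gaussian field to both functions. This replaces the critical points in Lemma~\ref{lem:vine} by a density whose value at $x$ depends only on two derivatives at $x$. The Kac--Rice formula was used along a path of functions in \cite{BMM}, to control the number of excursion components of a Gaussian field.

\subsection{Gaussian perturbations}

Let $\xi$ be the isotropic Gaussian spherical harmonic of degree $k$ with $E\xi(x)^2=1$. Its covariance is $G(x^ty)$, where $G$ is the Gegenbauer polynomial with $G(1)=1$. Put
\[
\lambda=G'(1)=\frac{k(k+d-1)}d,\qquad
\lambda'=G''(1)=\frac{(k-1)(k+d)}{d+2}\,\lambda .
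\]
Differentiating the covariance shows that $\nabla\xi(x)\sim N(0,\lambda I)$ is independent of $(\xi(x),\nabla^2\xi(x))$. It also shows that for a symmetric matrix $A$ with Frobenius norm $|A|$,
\[
\Var\tr(A\nabla^2\xi(x))=2\lambda'|A|^2+(\lambda+\lambda')(\tr A)^2\asymp k^4|A|^2 .
\]
So the matrix $W=k^{-2}\nabla^2\xi(x)$ has bounded moments, and its density is bounded below on the unit ball, uniformly in $k$. All norms on a finite-dimensional space are equivalent. Hence every polynomial $Q$ of degree at most $d$ on the symmetric matrices satisfies
\begin{equation}\label{eq:poly}
|Q(A)|\le C(1+|A|)^d\,E|Q(W)|\qquad\text{for all }A.
\end{equation}

For smooth $h$ and $s>0$, put
\begin{align*}
p_s(h,x)&=\operatorname{vol}(S^d)\,(2\pi s^2\lambda)^{-d/2}\exp\big(-|\nabla h(x)|^2/(2s^2\lambda)\big),\\
\rho_s(h,x)&=p_s(h,x)\,E\big|\det\nabla^2(h+s\xi)(x)\big| .
\end{align*}
Since $\nabla\xi(x)$ is nondegenerate, $h+s\xi$ is almost surely Morse. For continuous $w\ge0$, the Kac--Rice formula \cite[Chapter 6]{AW} and the independence noted above give
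\begin{multline}\label{eq:KR}
E\sum_{z\in\Crit(h+s\xi)}w(z,\xi(z))\\
=\int p_s(h,x)\,E\big[w(x,\xi(x))\,|\det\nabla^2(h+s\xi)(x)|\big]\,d\nu(x).
\end{multline}

\begin{lemma}\label{lem:gauss}
For $h\in\cP_k$ and $s>0$,
\[
\int\rho_s(h,x)\,d\nu(x)\le(2k+1)^d,\qquad E\,D(h,h+s\xi)\le Csk^d .
\]
\end{lemma}

\begin{proof}
The first bound follows from \eqref{eq:KR} with $w=1$ and Lemma~\ref{lem:bezout}. For $t>0$, apply \eqref{eq:poly} to $Q(A)=\det(\nabla^2h(x)+tk^2A)$. This gives $E[|\xi(x)|\,|Q(W)|]\le CE|Q(W)|$, and so
\[
E\sum_{z\in\Crit(h+t\xi)}|\xi(z)|\le C\int\rho_t(h,x)\,d\nu(x)\le Ck^d .
\]
By Fubini's theorem, almost surely $h+t\xi$ is Morse for almost every $t$. Integrate over $0<t<s$ and use Lemma~\ref{lem:vine}.
\end{proof}

A perturbation of $h$ can be absorbed, point by point, by raising the level of the noise.

\begin{lemma}\label{lem:compare}
Let $h$ and $g$ be smooth, $s>0$ and $a\ge1$. At every $x$ with $J_kg(x)\le as$,
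\[
\rho_s(h+g,x)\le Ca^d\rho_{2as}(h,x).
\]
\end{lemma}

\begin{proof}
At $x$ we have $|\nabla h|^2\le2|\nabla(h+g)|^2+2a^2s^2k^2$. Since $\lambda\ge k^2/d$,
\[
\frac{|\nabla h|^2}{2(2as)^2\lambda}\le\frac{|\nabla(h+g)|^2}{2s^2\lambda}+\frac d4 .
\]
Thus $p_s(h+g,x)\le e^{d/4}(2a)^dp_{2as}(h,x)$. Let $Q(A)=\det(\nabla^2h(x)+2ask^2A)$. Then
\[
\det\nabla^2(h+g+s\xi)(x)=Q\Big(\frac{\nabla^2g(x)}{2ask^2}+\frac W{2a}\Big),
\]
and the argument has norm at most $1+|W|$. By \eqref{eq:poly}, the expected absolute value is at most $CE|Q(W)|=CE|\det\nabla^2(h+2as\xi)(x)|$.
\end{proof}

\subsection{Arbitrary perturbations}

\begin{lemma}\label{lem:layers}
Let $h,g\in\cP_k$ and $\sigma>0$. Put $\Omega_0=\{J_kg\le\sigma\}$, and $\Omega_j=\{2^{j-1}\sigma<J_kg\le2^j\sigma\}$ for $j\ge1$. Then
\[
D(h,h+g)\le C\sigma\Big(k^d+\sum_{j\ge0}2^{j(d+1)}\int_{\Omega_j}\rho_{2^{j+1}\sigma}(h,x)\,d\nu(x)\Big).
\]
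\end{lemma}

\begin{proof}
By the triangle inequality and Lemma~\ref{lem:gauss}, applied to $h$ and to $h+g$,
\[
D(h,h+g)\le C\sigma k^d+E\,D(h+\sigma\xi,h+g+\sigma\xi).
\]
By Fubini's theorem, Lemma~\ref{lem:vine} and \eqref{eq:KR}, the last term is at most
\[
\int_0^1\!\!\int|g(x)|\,\rho_\sigma(h+tg,x)\,d\nu(x)\,dt .
\]
On $\Omega_j$, use $|g|\le2^j\sigma$ and Lemma~\ref{lem:compare} with $a=2^j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mean}]
Let $\sigma$ be the supremum in the statement. We may assume $0<\sigma<\infty$. Let $Y$ be a random variable of norm one in the dual of $L^{d+2}$. Then $x\mapsto E[Yg(x)]$ lies in $\cP_k$ and is bounded by $\sigma$. Apply \eqref{eq:bern} to it with $q=\infty$, and take the supremum over $Y$ for each component of the gradient and the Hessian. This gives $E(J_kg(x))^{d+2}\le C\sigma^{d+2}$ for all $x$. By Markov's inequality, $\Pr(x\in\Omega_j)\le C2^{-j(d+2)}$.

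The functions $\rho_s(h,\cdot)$ are not random. Taking expectations in Lemma~\ref{lem:layers} and using Lemma~\ref{lem:gauss}, we obtain
\[
E\,D(h,h+g)\le C\sigma k^d\Big(1+\sum_{j\ge0}2^{-j}\Big).\qedhere
\]
\end{proof}

\subsection{Perturbations of an analytic family}

Near an analytic family, $\rho_s$ is bounded by a multiple of $k^d$ apart from a term of smaller mass. This gives a deterministic bound, which we need for the second inequality in Theorem~\ref{thm:main}(b).

\begin{prop}\label{prop:family}
Let $f$ belong to an analytic family on $S^d$. Let $h,g\in\cP_k$ and $\sigma>0$, and suppose $\|J_k(h-f)\|_\infty\le\sigma$. Then
\[
D(h,h+g)\le C\sigma k^d\Big(1+\frac{\|g\|_{d+1}}\sigma\Big)^{d+1}
+C_*\sigma k^{d-1}\Big(1+\frac{\|g\|_\infty}\sigma\Big)^{d+1},
\]
where $C$ depends only on $d$, and $C_*$ only on the family.
\end{prop}

\begin{proof}
We claim that for every $s>0$ there is a function $\rho'_s\ge0$ with
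\begin{equation}\label{eq:split}
\rho_s(f,x)\le Ck^d+\rho'_s(x),\qquad\int\rho'_s\,d\nu\le C_*k^{d-1}.
\end{equation}
Cover $S^d$ by the radial projections of the faces of $[-1,1]^{d+1}$. Work in one of these charts, with coordinates $y$, and put $\eta=sk$. The matrix of $\nabla^2(f+s\xi)$ differs from the matrix $\partial^2f$ of second partial derivatives by at most
\[
C(|\partial f|+sk^2|W|)\le C\eta k\,(|\partial f|/\eta+|W|).
\]
Expand the determinant in the minors of $\partial^2f$, and absorb the powers of $|\partial f|/\eta$ into the Gaussian factor. This gives
\[
\rho_s(f,\cdot)\le C\sum_{|I|=|I'|}k^{d-|I|}\,\eta^{-|I|}\,e^{-c|\partial f|^2/\eta^2}\,\big|\det(\partial^2f)_{I,I'}\big|,
\]
where $I,I'\subset\{1,\ldots,d\}$. The term with $I=\emptyset$ is at most $Ck^d$.

In any other term, fix the coordinates outside $I'$. The minor is the Jacobian of the map $(y_l)_{l\in I'}\mapsto(\partial_lf)_{l\in I}$. The points of a fibre at which this Jacobian is nonzero are isolated in the fibre. The fibres form a definable family, so the number of these points is bounded by a constant that depends only on the analytic family. By the area formula, the integral of the term is at most
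\[
C_*k^{d-|I|}\int_{\R^{|I|}}\eta^{-|I|}e^{-c|u|^2/\eta^2}\,du .
\]
The last integral does not depend on $\eta$, and \eqref{eq:split} follows.

For $s\ge\sigma$, Lemma~\ref{lem:compare} gives $\rho_s(h,x)\le C\rho_{2s}(f,x)$. Insert this and \eqref{eq:split} in Lemma~\ref{lem:layers}. On $\Omega_j$ we have $2^j\le1+2J_kg/\sigma$. So the sum over $j$ is at most
\[
Ck^d\int(1+2J_kg/\sigma)^{d+1}d\nu+CC_*k^{d-1}(1+2\|J_kg\|_\infty/\sigma)^{d+1}.
\]
Now apply \eqref{eq:bern}.
\end{proof}

\section{Barcodes of certain polynomials}\label{sec:example}

We construct a polynomial whose Betti--$i$ barcode records the value of a small perturbation at about $k^d$ points, each in its own range of levels. The starting point is a sum of Chebyshev polynomials, as in Chmutov's hypersurfaces with many nodes. A function $g$ is \emph{even} if $g(-x)=g(x)$. In this section $k$ is even and sufficiently large in terms of $d$, and $\delta=k^{-2d-3}$.

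\begin{prop}\label{prop:example}
Let $0\le i<d$. There are an even $h\in\cP_k$ with $\|h\|_\infty\le e^{Ck}$, an integer $M\ge ck^d$, points $x_1,\ldots,x_M\in S^d$, and disjoint bounded intervals $U_1,\ldots,U_M$ such that the functionals
\[
\Psi_j(g)=\int_{U_j}\dim H_i(\{h+g\le r\})\,dr
\]
satisfy
\begin{equation}\label{eq:Psi}
|\Psi_j(g')-\Psi_j(g)|\ge2|g'(x_j)-g(x_j)|-\|g'-g\|_\infty
\end{equation}
for all even $g,g'\in\cP_k$ with $\|g\|_\infty,\|g'\|_\infty\le\delta^4$.
\end{prop}

\subsection{A sum of Chebyshev polynomials}

Let $\tau$ be the Chebyshev polynomial of degree $k$, let $R=2\sqrt d$, and put
\[
T(x)=\sum_{l=1}^d\tau(Rx^{(l)}),\qquad x=(x^{(1)},\ldots,x^{(d+1)})\in S^d .
\]
Then $T$ is even and $\|T\|_\infty\le d(2R)^k$. On the cube $Q=[-\frac32,\frac32]^d$ we use the chart $x(y)=(y/R,\sqrt{1-|y|^2/R^2})$, in which $T=\sum_l\tau(y_l)$.

Call $u\in\cP_k$ \emph{small} if it is even and $\|u\|_\infty\le k^{-5}$. Outside the interiors of the two disjoint sets $\pm x(Q)$ we have $T\ge\tau(3/2)-(d-1)\ge d+3$. So for small $u$ and $r\le d+1$, the set $\{T+u\le r\}$ consists of two disjoint copies of
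\[
X_r(u)=\{y\in Q:(T+u)(x(y))\le r\},
\]
and $X_r(u)$ lies in the interior of $Q$.

The critical points of $\tau$ are $t_j=\cos(j\pi/k)$, $0<j<k$. They satisfy $\tau(t_j)=(-1)^j$ and $|\tau''(t_j)|=k^2/(1-t_j^2)\ge k^2$. So the critical points of $T$ in $Q$ form the grid $\Gamma=\{t_1,\ldots,t_{k-1}\}^d$, and are nondegenerate. Those of index $j$ have the value $2j-d$, and their number is $\binom dj(k/2-1)^j(k/2)^{d-j}$.

By Morse theory, $X_{2i-d+1}(0)$ is homotopy equivalent to a complex with one cell for each critical point of index at most $i$. Attaching cells of dimension greater than $i$ yields the homotopy type of $\R^d$, since $\sum_l\tau(y_l)$ is proper and bounded below on $\R^d$. So the reduced homology of $X_{2i-d+1}(0)$ is concentrated in degree $i$. The Euler characteristic, together with $\sum_{j\le i}(-1)^{i-j}\binom dj=\binom{d-1}i$, gives
\begin{equation}\label{eq:count}
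\dim H_i(X_{2i-d+1}(0))=\binom{d-1}i\Big(\frac k2\Big)^d+O(k^{d-1}).
\end{equation}

\begin{lemma}\label{lem:perturb}
For small $u$, the critical points of $T+u$ in $Q$ are nondegenerate and are in bijection with $\Gamma$. Their values $v_z(u)$, $z\in\Gamma$, satisfy $v_z(0)=T(x(z))$. For small $u$ and $u'$,
\begin{equation}\label{eq:value}
\big|v_z(u')-v_z(u)-(u'-u)(x(z))\big|\le C\max(\|u\|_\infty,\|u'\|_\infty)\,\|u'-u\|_\infty .
\end{equation}
\end{lemma}

\begin{proof}
The $t_j$ are at distance at least $ck^{-2}$ from each other and from $\pm1$. So the intervals $I_j=[t_j-k^{-5},t_j+k^{-5}]$ are disjoint and lie in $[-1,1]$. There $|\tau'''|\le k^6$ by Markov's inequality for polynomials. Hence $|\tau''-\tau''(t_j)|\le k\le|\tau''(t_j)|/4$ on $I_j$, and $|\tau'|\ge k^{-3}/2$ at the endpoints of $I_j$. All zeros of $\tau'$ are real, so $|\tau'|$ has no other local minima. Thus $|\tau'|\ge k^{-3}/2$ outside the $I_j$.

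By \eqref{eq:bern}, in the chart we have $|\partial u|\le Ck\|u\|_\infty\le Ck^{-4}$ and $|\partial^2u|\le Ck^2\|u\|_\infty$. So each critical point of $T+u$ in $Q$ lies in a product of the intervals $I_j$. Consider the product with centre $z\in\Gamma$, and on it the map
\[
y\mapsto y-(\partial^2T(z))^{-1}\partial(T+u)(y).
\]
In the maximum norm, its derivative has norm at most $1/4+C\|u\|_\infty\le1/2$. It moves $z$ by at most $Ck^{-1}\|u\|_\infty\le k^{-5}/2$. So it is a contraction of the product into itself. Therefore the product contains exactly one critical point $y_z(u)$. This point is nondegenerate, and $|y_z(u)-z|\le Ck^{-1}\|u\|_\infty$.

Let $u_t=u+t(u'-u)$. Then $\frac d{dt}v_z(u_t)=(u'-u)(x(y_z(u_t)))$. Since $|\partial(u'-u)|\le Ck\|u'-u\|_\infty$, integration over $0\le t\le1$ gives \eqref{eq:value}.
\end{proof}

\subsection{Separating the critical values}

\begin{proof}[Proof of Proposition~\ref{prop:example}]
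Choose $w$ uniformly in the ball of radius $1/4$ about the north pole in $\R^{d+1}$. Then $w^tx(z)\ge1/2$ for all $z\in\Gamma$. For distinct $z,z'\in\Gamma$ we have $|x(z)-x(z')|\ge ck^{-2}$, so
\[
\Pr\big(|w^tx(z)-w^tx(z')|<\delta\big)\le C\delta k^2 .
\]
There are fewer than $k^{2d}$ pairs, so we may fix $w$ for which none of these events occurs. Put $u_0(x)=\delta^2(w^tx)^2$ and $h=T+u_0$. Then $\|u_0\|_\infty\le2\delta^2$. Since $T$ takes integer values on the grid, the numbers $h(x(z))$ are at least $\delta^3$ apart. Let $U_z$ be the closed interval of length $\delta^3/2$ centred at $h(x(z))$. These intervals are disjoint and lie below $d+1$.

Let $g$ be as in the statement. Then $u_0+g$ is small, and \eqref{eq:value} shows that $v_z(u_0+g)$ is within $C\delta^4$ of the centre of $U_z$. So it is interior to $U_z$, and it is the only critical value of $h+g$ on $Q$ that lies in $U_z$. The endpoints of $U_z$ are regular values for all $g$ in a convex set, so the homology of the sublevel sets at these two levels does not depend on $g$. It follows that on $U_z$ the function $r\mapsto\dim H_i(X_r(u_0+g))$ is constant except for a jump $\epsilon_z\in\{-1,0,1\}$ at $v_z(u_0+g)$, where neither $\epsilon_z$ nor the initial value depends on $g$. Thus
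\[
\int_{U_z}\dim H_i(\{h+g\le r\})\,dr=\text{const}-2\epsilon_zv_z(u_0+g).
\]
If $\epsilon_z\ne0$, then \eqref{eq:value} gives \eqref{eq:Psi} for the interval $U_z$ and the point $x(z)$.

The number of $z$ with $\epsilon_z\ne0$ is at least $\dim H_i(X_{2i-d+1}(u_0))$. The level $2i-d+1$ is regular for $T+tu_0$, $0\le t\le1$. So this dimension is given by \eqref{eq:count}, and it is at least $ck^d$ because $i<d$.
\end{proof}

\section{Statistical estimation of the barcodes}\label{sec:estimation}

We write the proofs for the Morse filtration. By Remark~\ref{rem:cech}, for the \v{C}ech filtration it is enough to treat $\beta_i(-f)$. In the upper bounds this is done by negating each function before taking its barcode. In the lower bounds it is done by replacing each density $f$ that we construct by $2-f$.

\subsection{Classes of mixtures}

Let $\omega:[1,\infty)\to(0,\infty)$ be continuous, with $\omega(t)/t$ nondecreasing.

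\begin{defn}
A class $\cF$ of real-analytic densities on $S^d$ has \emph{type $\omega$} if there is $B\ge1$ such that the following hold for all $k\ge1$.
\begin{enumerate}
\item[(A)] Each $f\in\cF$ satisfies $1/B\le f\le B$ and $\|f-\Pi_kf\|_\infty\le Be^{-\omega(k)/B}$.
\item[(B)] If $g\in\cP_k$ is even, $\int g\,d\nu=0$ and $\|g\|_\infty\le e^{-B\omega(k)}$, then $1+g\in\cF$.
\end{enumerate}
\end{defn}

For $\omega(t)=t$, condition (A) expresses uniform analyticity. Mixtures are smoother than this.

\begin{lemma}\label{lem:type}
The classes of von Mises--Fisher, Watson and Bingham mixtures have type $\omega(t)=t\log(1+t)$.
\end{lemma}

\begin{proof}
Each component has the form $e^Q/\int e^Qd\nu$, with $Q\in\cP_2$ and $|Q|\le K$. So a mixture $f$ is the restriction of an entire function, and $e^{-2K}\le f\le e^{2K}$. Truncating the exponential series at the order $j=\lfloor k/2\rfloor$ approximates $f$ by an element of $\cP_k$, with error at most $e^{2K}K^{j+1}/(j+1)!$. By \eqref{eq:kernel}, the norm of $\Pi_k$ on $L^\infty$ is at most $\sqrt{N_k}$. This proves (A).

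Watson densities are Bingham densities, so it remains to prove (B) for the first two classes. Write the component with $\kappa=K$ as $\phi(x^t\mu)$, where $\phi(t)=\sum_ja_jt^j$. Then $a_j\ge0$ for all $j$, and $a_j\ge e^{-C\omega(j)}$ for even $j\ge2$. By the Funk--Hecke and Rodrigues formulas, integration against $\phi(x^t\mu)\,d\nu(\mu)$ multiplies spherical harmonics of degree $j$ by
\[
\lambda_j=\prod_{l=1}^j\frac1{2l+d-1}\cdot
\frac{\int_{-1}^1\phi^{(j)}(t)(1-t^2)^{j+d/2-1}dt}{\int_{-1}^1(1-t^2)^{j+d/2-1}dt}.
\]
The quotient of integrals is at least $\phi^{(j)}(0)=j!\,a_j$, so $\lambda_j\ge a_j(d+1)^{-j}$.

Let $g=\sum_jg_j$ be the harmonic expansion of an even $g\in\cP_k$ of mean zero, and put $\tilde g=\sum_jg_j/\lambda_j$, with both sums over even $j\ge2$. By \eqref{eq:kernel}, $\|\tilde g\|_\infty\le e^{C\omega(k)}\|g\|_\infty$. If this is at most one, then $(1+\tilde g)\,d\nu$ is a probability measure, and its mixture is $1+g$.
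\end{proof}

From now on we define $L$ by $\omega(L)=\log n$, and $r_{n,i}$ by \eqref{eq:rate}. Then $L\to\infty$ and $L\le(\log n)/\omega(1)$. For the mixtures, $L\sim\log n/\log\log n$.

\begin{thm}\label{thm:minimax}
Let $\cF$ have type $\omega$, and let $0\le i\le d$. For either filtration and all large $n$,
\[
\inf_{\hat\beta}\ \sup_{f\in\cF}E_f\,\cD(\hat\beta,\beta_i^*(f))\asymp r_{n,i}.
\]
\end{thm}

The next two subsections prove this theorem.

\subsection{The upper bound}\label{sec:upper}

Let $k=\lceil2BL\rceil$ and $\sigma=(k^d/n)^{1/2}$. For large $n$ we have $\sigma\le n^{-1/3}$. Our estimator is $\beta_i(\hat f)$, where
\[
\hat f(x)=\frac1n\sum_{j=1}^nZ_{\cP_k}(x,X_j).
\]
Put $h_j=\Pi_jf$ and $g=\hat f-h_k$, so that $Eg=0$.

We begin with the bias. We have $\omega(j)\ge\omega(1)j$ and $\omega(k)\ge2B\log n$. So for each fixed $a$, condition (A) gives
\[
\sum_{j\ge k}j^a\|h_{j+1}-h_j\|_\infty\le C_ae^{-\omega(k)/(2B)}\le C_a/n .
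\]
By \eqref{eq:crude} and Lemma~\ref{lem:bezout}, $D(h_j,h_{j+1})\le Cj^d\|h_{j+1}-h_j\|_\infty$. Likewise $D(h_j,f)\to0$, since $\#f$ is finite. Summing over $j\ge k$, and using \eqref{eq:bern} for the derivatives, we get
\begin{equation}\label{eq:bias}
D(h_k,f)+\|J_k(h_k-f)\|_\infty\le C/n .
\end{equation}

The variable $Z_{\cP_k}(x,X_1)$ is bounded by $N_k$ and has variance at most $BN_k$. Bernstein's inequality for independent sums gives
\begin{equation}\label{eq:point}
\Pr(|g(x)|>t\sigma)\le2\exp\big(-c\min(t^2,t/\sigma)\big).
\end{equation}
So $E|g(x)|^{d+2}\le C\sigma^{d+2}$. Theorem~\ref{thm:mean} and \eqref{eq:bias} now give
\[
E\,D(\hat f,f)\le Ck^d\sigma\le CL^{3d/2}n^{-1/2}.
\]
This is the upper bound for $i<d$.

In degree $d$ the barcode of $f$ is the single bar $[\max f,\infty)$, so the loss is at most $\|g\|_\infty+C/n$. By \eqref{eq:bern}, $\|g\|_\infty$ is at most twice the maximum of $|g|$ on a fixed net of $Ck^d$ points. Hence
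\begin{equation}\label{eq:sup}
\Pr(\|g\|_\infty>t\sigma)\le Ck^d\exp\big(-c\min(t^2,t/\sigma)\big),
\end{equation}
and $E\|g\|_\infty\le C\sigma\sqrt{\log k}\le Cr_{n,d}$. \qed

\subsection{The lower bound}

Now let $k$ be the largest even integer not exceeding $\epsilon L$, where $\epsilon>0$ is a small constant. Then $\omega(1)k\le\omega(k)\le\epsilon\log n$. Let $V$ be the space of even elements of $\cP_k$ with mean zero. It has an orthonormal basis $Y_1,\ldots,Y_N$, where $N\asymp k^d$.

\subsubsection{Degrees $i<d$}
Take $h$, $x_j$, $U_j$ and $\Psi_j$ from Proposition~\ref{prop:example}, and let $\bar h=\int h\,d\nu$. For $\theta\in[-2,2]^N$ put
\[
g_\theta=n^{-1/4}\sum_l\theta_lY_l,\qquad f_\theta=1+n^{-1/4}(h-\bar h+g_\theta).
\]
For large $n$ we have $\|g_\theta\|_\infty\le2Nn^{-1/4}\le\delta^4$. If $\epsilon$ is small enough, we also have
\[
\|f_\theta-1\|_\infty\le3n^{-1/4}e^{Ck}\le e^{-B\omega(k)}\le\tfrac12 .
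\]
So $f_\theta\in\cF$ by (B). Given an estimator $\hat\beta$, define
\[
\hat\Psi_j=\int_{U_j}b_{\hat\beta}\big(1+n^{-1/4}(r-\bar h)\big)\,dr .
\]
The $U_j$ are disjoint, so \eqref{eq:betti} gives
\begin{equation}\label{eq:reduce}
\cD(\hat\beta,\beta_i(f_\theta))\ge n^{-1/4}\sum_{j=1}^M|\hat\Psi_j-\Psi_j(g_\theta)| .
\end{equation}

Give $\theta$ the prior density $w(\theta)=\prod_l\cos^2(\pi\theta_l/2)$ on $[-1,1]^N$, which is familiar from the van Trees inequality \cite{GL}. The partial derivatives of $\sqrt w$ are orthogonal in $L^2(\R^N)$ and have norm $\pi/2$. Therefore $\|\sqrt{w(\cdot+v)}-\sqrt w\|_2\le\pi|v|/2$ for all $v\in\R^N$.

Fix $j$ and take $v=(Y_l(x_j))_l/(8\sqrt N)$, so that $|v|=1/8$. By \eqref{eq:kernel}, the function $g_{\theta+v}-g_\theta$ attains its supremum norm $n^{-1/4}\sqrt N/8$ at $x_j$. So for $\theta\in[-1,1]^N$, \eqref{eq:Psi} gives
\begin{equation}\label{eq:gap}
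|\Psi_j(g_{\theta+v})-\Psi_j(g_\theta)|\ge n^{-1/4}\sqrt N/8 .
\end{equation}
Let $q_0(\theta,X)=w(\theta)\prod_lf_\theta(X_l)$ be the joint density of the parameter and the sample, and let $q_1(\theta,X)=q_0(\theta+v,X)$. We have $\|\sqrt{f_{\theta+v}}-\sqrt{f_\theta}\|_2^2\le|v|^2/n$, and the squared Hellinger distance is subadditive on products. Hence
\[
\|\sqrt{q_1}-\sqrt{q_0}\|_2\le(\pi/2+1)|v|<\tfrac12,\qquad\text{and so}\qquad\int\min(q_0,q_1)\ge\tfrac12 .
\]
The Bayes risk of $\hat\Psi_j$ equals both $\int|\hat\Psi_j-\Psi_j(g_\theta)|\,q_0$ and $\int|\hat\Psi_j-\Psi_j(g_{\theta+v})|\,q_1$. Adding these and using \eqref{eq:gap}, we see that it is at least $n^{-1/4}\sqrt N/32$.

The prior is the same for all $j$. So by \eqref{eq:reduce},
\[
\sup_{f\in\cF}E_f\,\cD(\hat\beta,\beta_i(f))\ge\frac{M\sqrt N}{32\sqrt n}\ge cL^{3d/2}n^{-1/2}.
\]

\subsubsection{Degree $d$}
Put $t=(N\log N/(2n))^{1/2}$, and $f_y=1+tZ_V(y,\cdot)/N$ for $y\in S^d$. For small $\epsilon$ and large $n$, these densities and the uniform density lie in $\cF$. Each $f_y$ has the Betti--$d$ barcode $\{[1+t,\infty)\}$, which is at distance $t$ from that of the uniform density.

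Let $y$ and $y'$ be independent and uniform, and put $\zeta=Z_V(y,y')/N$. Then $|\zeta|\le1$, $E\zeta=0$ and $E\zeta^2=1/N$. The $\chi^2$ divergence of $\int f_y^{\otimes n}d\nu(y)$ from the uniform law of the sample satisfies
\[
1+\chi^2=E\Big(1+\frac{t^2\zeta}N\Big)^n\le Ee^{\zeta(\log N)/2}\le1+\sqrt N\,E\zeta^2=1+N^{-1/2}.
\]
Here we used $e^{a\zeta}\le1+a\zeta+e^a\zeta^2$ for $a\ge0$. So the total variation distance between the two laws tends to zero. The risks of any estimator under the two laws therefore add up to at least $(1-o(1))t$. Since $t\asymp r_{n,d}$, this completes the proof of Theorem~\ref{thm:minimax}. \qed

\subsection{Analytic families and maximum likelihood}

In this subsection $\M$ is general. Fix an integer $q>\frac12\dim\M$, and let $H^q$ and $H^{-q}$ be the Sobolev spaces on $\M$. Since $H^q$ embeds in the continuous functions, the point masses form a bounded subset of the Hilbert space $H^{-q}$. Hence
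\begin{equation}\label{eq:Delta}
\Delta_n=\|P_n-P\|_{H^{-q}}\quad\text{satisfies}\quad E\Delta_n^2\le C/n .
\end{equation}

Parametric rates for the density in finite mixtures and singular models have been studied in \cite{Wat,GvH,DWYZ,ZV}. We need a bound that is uniform in the parameter and holds in the supremum norm. We derive it from the next lemma, which is in the spirit of the Bernstein inequalities for analytic families in \cite{RY}.

\begin{lemma}\label{lem:norms}
For any two members $f,f'$ of an analytic family,
\[
\|f-f'\|_{H^q}\le C\|f-f'\|_{H^{-q}},\qquad D(f,f')\le C\|f-f'\|_{H^{-q}},
\]
where $C$ depends only on the family and $q$.
\end{lemma}

\begin{proof}
For $z=(\theta,\theta')$ put $F(z)=f_\theta-f_{\theta'}$. By the compactness of $\M$ and Cauchy's estimates, $F$ is a real-analytic map from $U\times U$ to $H^q$. So the set
\[
S=\big\{(z,\epsilon):\|F(z)\|_{H^{-q}}^2<\epsilon\|F(z)\|_{H^q}^2\big\}
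\]
is semianalytic. If the first inequality fails for every $C$, then the closure of $S$ contains a point $(z_0,0)$ with $z_0\in\Theta\times\Theta$. The curve selection lemma \cite{Loj} gives an analytic arc $(z(t),\epsilon(t))$ that equals $(z_0,0)$ at $t=0$ and lies in $S$ for small $t>0$. On $S$ we have $F\ne0$, so $F(z(t))=t^l(F_l+O(t))$ in $H^q$, for some $l\ge0$ and $F_l\ne0$. The ratio of the two norms along the arc therefore has a positive limit. This contradicts $\epsilon(t)\to0$.

The second inequality follows from the first, together with \eqref{eq:crude} and Lemma~\ref{lem:finite}.
\end{proof}

\begin{thm}\label{thm:mle}
Let $\{f_\theta:\theta\in\Theta\}$ be an analytic family of positive densities on $\M$, and let $\hat\theta$ be a measurable maximizer of the likelihood over $\Theta$. For either filtration and all $n\ge1$,
\[
\sup_{\theta\in\Theta}E_\theta\sum_i\cD\big(\beta_i^*(f_{\hat\theta}),\beta_i^*(f_\theta)\big)\le Cn^{-1/2}.
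\]
\end{thm}

\begin{proof}
Write $f=f_\theta$, $f'=f_{\hat\theta}$ and $u=\log(f'/f)$. The densities are uniformly bounded below, and are uniformly bounded in $C^q$. Since $u=(f'-f)\int_0^1(f+t(f'-f))^{-1}dt$, we have $\|u\|_{H^q}\le C\|f'-f\|_{H^q}$.

The Kullback--Leibler divergence $-Pu$ dominates the squared Hellinger distance, and $P_nu\ge0$. With Lemma~\ref{lem:norms}, this gives
\[
c\|f'-f\|_{H^q}^2\le\|\sqrt{f'}-\sqrt f\|_2^2\le-Pu\le(P_n-P)u\le C\Delta_n\|f'-f\|_{H^q}.
\]
So $D(f',f)\le C\Delta_n$, and \eqref{eq:Delta} applies.
\end{proof}

This covers every family considered in \cite{BK}, including the matrix von Mises family on $SO(3)$, and their $m$-component mixtures, with parameters in a compact set. The theorem of \cite{BK} is stated for the unrestricted estimator $\hat\kappa=A^{-1}(|\bar X|)$. Here $\bar X$ is the sample mean, and $A(\kappa)$ is the mean of $x^t\mu$ under $f_\kappa=c(\kappa)e^{\kappa x^t\mu}$. For this estimator the two filtrations behave differently.

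\begin{prop}\label{prop:BK}
Fix $\kappa\ge0$. For $n\ge4$ we have $E\,D(f_{\hat\kappa},f_\kappa)\le C(\kappa)n^{-1/2}$. However, for every $n\ge2$,
\[
E\,\cD\big(\beta_d^{\check C}(f_{\hat\kappa}),\beta_d^{\check C}(f_\kappa)\big)=\infty .
\]
\end{prop}

\begin{proof}
By Laplace's method, $1-A(t)\asymp(1+t)^{-1}$ and $\max f_t\asymp(1+t)^{d/2}$ for $t\ge0$.

Let $K=\kappa+1$. On the event $\hat\kappa\le K$, the estimator is that of Theorem~\ref{thm:mle} for the family $\cV_1(K)$. By Hoeffding's inequality, the complementary event has probability at most $Ce^{-cn}$. The Morse barcodes consist of the bars $[\min f,\infty)$ and $[\max f,\infty)$, so $D(f_{\hat\kappa},f_\kappa)\le C(1+\hat\kappa)^{d/2}$. Put $R=\max_{j\le4}|X_j-X_1|$. Then
\[
1-|\bar X|^2=n^{-2}\sum_{j<l}|X_j-X_l|^2\ge n^{-2}R^2,\qquad\Pr(R\le\epsilon)\le C\epsilon^{3d}.
\]
Hence $E(1+\hat\kappa)^d\le Cn^{2d}ER^{-2d}\le Cn^{2d}$. By the Cauchy--Schwarz inequality, the event $\hat\kappa>K$ contributes at most $Cn^de^{-cn}$ to the expected loss.

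The \v{C}ech bar in degree $d$ starts at $e^{\hat\kappa}/c(\hat\kappa)\ge e^{\hat\kappa}$. For small $\epsilon$, with probability at least $(c\epsilon^d)^n$ all of the sample lies within $\epsilon$ of $\mu$. Then $|\bar X|\ge1-\epsilon^2/2$, and so $\hat\kappa\ge c\epsilon^{-2}$. Thus $Ee^{\hat\kappa}\ge(c\epsilon^d)^ne^{c/\epsilon^2}$, which is unbounded as $\epsilon\to0$.
\end{proof}

\subsection{One estimator for finite and infinite mixtures}

\begin{thm}\label{thm:adapt}
Let $\cF$ have type $\omega$, and let $\cF_1\subset\cF_2\subset\cdots$ be analytic families contained in $\cF$. Fix $0\le i\le d$ and either filtration. For all large $n$ there is an estimator whose expected loss is at most $Cr_{n,i}$ on $\cF$, and at most $C_mn^{-1/2}$ on $\cF_m$ for every $m$.
\end{thm}

\begin{proof}
We construct an estimator for the families $\cF_m$, and then compare it with that of Section~\ref{sec:upper}, in the manner of Lepski \cite{Lep}. Constants without the subscript $m$ do not depend on $m$.

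\emph{Step 1: selecting a family.} By Lemma~\ref{lem:norms}, there are constants $A_m$ increasing to infinity such that $D(f,f')\le A_m\|f-f'\|_{H^{-q}}$ on $\cF_m$. Let $\tilde f_m$ be a measurable minimizer of $\|P_n-f'\|_{H^{-q}}$ over $f'\in\cF_m$. Let $\hat m$ be the least $m$ for which the minimum is at most $A_{m+1}n^{-1/2}$. It exists because the minima are nonincreasing in $m$. Put $\tilde f=\tilde f_{\hat m}$.

Suppose $f\in\cF_m$. If $\hat m\le m$, then $\tilde f\in\cF_m$, and so
\[
D(\tilde f,f)\le A_m(\Delta_n+A_{m+1}n^{-1/2}).
\]
If $\hat m>m$, then $f\in\cF_{\hat m-1}$, and the minimality of $\hat m$ gives $\Delta_n>A_{\hat m}n^{-1/2}$. In this case $D(\tilde f,f)\le2A_{\hat m}\Delta_n\le2\sqrt n\,\Delta_n^2$. By \eqref{eq:Delta},
\begin{equation}\label{eq:tilde}
\sup_{f\in\cF_m}E_f\,D(\tilde f,f)\le C_mn^{-1/2}.
\end{equation}

\emph{Step 2: a tail bound.} Take $k$, $\sigma$, $\hat f$ and $g$ from Section~\ref{sec:upper}, and let $\ell=\cD(\beta_i(\hat f),\beta_i(f))$. We claim that there is a constant $\Lambda$, independent of $m$, such that
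\begin{equation}\label{eq:tail}
\sup_{f\in\cF_m}E_f\big[\ell\,\mathbf 1\{\ell>\Lambda r_{n,i}\}\big]\le C_mn^{-1/2}.
\end{equation}
For $i=d$ we have $\ell\le\|g\|_\infty+C/n$. If $\Lambda$ is large, integrating \eqref{eq:sup} bounds the left side by $C\sigma k^{-d/2}=Cn^{-1/2}$.

Let $i<d$. By duality, $\|g\|_{d+1}$ is the supremum of $|(P_n-P)\Pi_k\psi|$ over a countable dense subset of the ball $\|\psi\|_{(d+1)/d}\le1$. By \eqref{eq:kernel}, $|\Pi_k\psi|\le N_k$. Also by \eqref{eq:kernel}, $\|u\|_{d+1}\le N_k^{1/2-1/(d+1)}\|u\|_2$ for $u\in\cP_k$. Dually,
\[
\|\Pi_k\psi\|_2^2\le N_k^{1-2/(d+1)}\le Ck^{d-1}.
\]
Moreover $E\|g\|_{d+1}\le C\sigma$ by \eqref{eq:point}, and $\sigma\le k^{-1/2}$ for large $n$. So \eqref{eq:tal} gives
\[
\Pr\big(\|g\|_{d+1}/\sigma>C+Ck^{-1/2}(\sqrt t+t)\big)\le e^{-t}.
\]
By \eqref{eq:sup}, each moment of $\|g\|_\infty/(\sigma\sqrt{\log k})$ is bounded. By \eqref{eq:bias}, Proposition~\ref{prop:family} applies with $h=h_k$ and the family $\cF_m$. Together these facts give
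\[
\ell\le\sigma k^d\,(C_0+k^{-1/2}Y),
\]
where $C_0$ does not depend on $m$, and $Y\ge0$ satisfies $EY^{3d}\le C_m$. If $\ell>(C_0+1)\sigma k^d$, then $k^{-1/2}Y>1$. Therefore
\[
E\big[\ell\,\mathbf 1\{\ell>(C_0+1)\sigma k^d\}\big]\le(C_0+1)\sigma k^d\,E(k^{-1/2}Y)^{3d}\le C_m\sigma k^{-d/2}.
\]
Since $\sigma k^d\asymp r_{n,i}$ and $\sigma k^{-d/2}=n^{-1/2}$, this proves \eqref{eq:tail}.

\emph{Step 3: the estimator.} Define
\[
\hat\beta=\begin{cases}
\beta_i(\tilde f)&\text{if }\cD(\beta_i(\tilde f),\beta_i(\hat f))\le2\Lambda r_{n,i},\\
\beta_i(\hat f)&\text{otherwise.}
\end{cases}
\]
Its loss is always at most $\ell+2\Lambda r_{n,i}$. By Section~\ref{sec:upper}, its expected loss on $\cF$ is at most $Cr_{n,i}$.

If the second case occurs and $\ell\le\Lambda r_{n,i}$, the triangle inequality gives $D(\tilde f,f)>\Lambda r_{n,i}\ge\ell$. So in all cases
\[
\cD(\hat\beta,\beta_i(f))\le D(\tilde f,f)+\ell\,\mathbf 1\{\ell>\Lambda r_{n,i}\}.
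\]
The bound on $\cF_m$ now follows from \eqref{eq:tilde} and \eqref{eq:tail}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:type}, each of the three classes of mixtures has type $t\log(1+t)$, for which $L\sim\log n/\log\log n$. Part (a) follows from Theorem~\ref{thm:minimax}. Part (b) follows from Theorem~\ref{thm:adapt}, with $\cF_m$ the mixtures of at most $m$ components.
\end{proof}

\end{document}
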